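\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newcommand{\one}{\mathbf{1}}

\title{Two Agents Are Enough: Nonexistence and NP-Completeness in Heterogeneous Truncated Centrality Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the truncated centrality games of Istrate and Bonchi\c{s}, agents pay a vanishingly small price per link and care about their centrality only up to a threshold. They proved that asymptotically pairwise stable networks exist for degree centrality, among other measures, and asked whether existence can ever fail. We show that it can, and find exactly how many agents must depart from degree centrality for this to happen:
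\begin{itemize}
\item[-] With one such agent a stable network always exists, whatever its centrality.
\item[-] With two it may not. For every $n\geq 5$ and every damping factor, we give a game with one Katz agent, one PageRank agent and $n-2$ degree agents that has no stable network.
\item[-] With two such agents, deciding existence is NP-complete. One uses Katz centrality, with a parameter that is part of the input. The other uses random walk closeness, random walk betweenness (defined by hitting probabilities), or PageRank with damping factor $1-n^{-8}$.
\end{itemize}
These games have no edge weights and no forbidden links. Each agent is described only by a standard centrality measure and a threshold.
\end{abstract}

\section{Introduction}

People who seek a central position in a network often stop once they are central enough. Istrate and Bonchi\c{s} \cite{IB} model this by a variant of the symmetric connection model of Jackson and Wolinsky \cite{JW}. Each agent has its own centrality measure, truncated at its own threshold, and links are cheap. The outcomes of interest are the \emph{asymptotically pairwise stable networks} (APSN), which are pairwise stable for all small positive link costs.

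Theorem~8 of \cite{IB} characterizes the APSN of truncated games with increasing centralities, but does not assert that there are any. Existence is proved for linear centralities, including degree, and for a restricted family of ``regular'' centralities. The paper closes by asking for a game without an APSN.

If each agent may put its own weights on named partners, such a game is easy to build (Observation~\ref{obs:linear}). The classical centralities, however, are \emph{anonymous}: they are invariant under isomorphism. An agent using one has no built-in preference for any partner, and no link is forbidden. The usual gadgets are therefore unavailable, and a counterexample must destabilize every graph on $n$ nodes by means of a few numbers per agent. We ask:

\begin{mdframed}
\begin{itemize}
\item[1.] Can APSN fail to exist for standard, anonymous centralities?
\item[2.] How many agents may depart from degree centrality before the existence guarantee is lost?
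\item[3.] Can the known sufficient conditions be improved to an exact criterion that is efficiently checkable?
\end{itemize}
\end{mdframed}

Our first contribution is that \textbf{existence survives one exceptional agent, but not two}. Our second is that \textbf{with two exceptional agents existence is already NP-complete}, so the third question has a negative answer unless P${}={}$NP. Both negative results rest on the same conflict. In a nearly complete network, a Katz agent is helped by links among others, while an agent with a random walk measure is hurt by them. With suitable thresholds, the two keep undoing each other's adjustments.

The results are organized as follows. We isolate the second kind of behavior in an axiom and verify it for three measures (Theorem~\ref{thm:rival}). Theorem~\ref{thm:one} gives existence with one exceptional agent, and Theorem~\ref{thm:two} gives explicit games without an APSN. Theorem~\ref{thm:np}, the main result, is NP-completeness. Proofs not given in the text are in the Appendix.

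\section{Preliminaries}

A network $g$ is a simple undirected graph on $n$ agents. We write $N(i)$ and $\deg(i)$ for the neighborhood and degree of $i$. The networks $g+ij$ and $g-ij$ are $g$ with the link $ij$ present and absent, respectively.

Our networks will be nearly complete, so we describe them by their complements. \textbf{Throughout, $H$ is the complement of $g$, $m$ is the number of edges of $H$, and $h_i=n-1-\deg(i)$ is the degree of $i$ in $H$.} A \emph{cherry} is a path with two edges. For a graph $F$ we denote by $A_F$ its adjacency matrix and by $w_s(F)=\one^TA_F^s\one$ its number of walks of length $s$. The all-ones matrix is $J$.

\begin{definition}
Besides degree, we use the following centralities of a node $i$.
\begin{itemize}
\item[-] \emph{Katz centrality} is $\sum_{s\geq1}\alpha^s(A_g^s\one)_i$. We require $0<\alpha<1/(n-1)$, so that it is finite on all networks.
\item[-] \emph{PageRank} with damping factor $\gamma\in(0,1)$ is the solution of
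\[
\pi_i=1-\gamma+\gamma\sum_{j\in N(i)}\pi_j/\deg(j).
\]
If there are no isolated nodes, this is the usual PageRank scaled to have sum $n$.
\item[-] \emph{Random walk closeness} is $1/S_i$, where $S_i$ is the sum of the expected hitting times of $i$ from the other nodes of its component. It is $0$ if $i$ is isolated.
\item[-] \emph{Random walk betweenness} is $\sum r_{j,k}$ over ordered pairs of distinct nodes $j,k\neq i$. Here $r_{j,k}$ is the probability that a random walk started at $j$, and stopped if it reaches $k$, visits $i$. A walk at an isolated node stays there.
\end{itemize}
\end{definition}

The last formula is the one given in \cite{IB}. It differs from the net current flow measure that goes by the same name.

A centrality is \emph{increasing} if adding an edge strictly raises its value at both endpoints. Katz centrality is increasing. Moreover, deleting any edge weakly lowers it at every node, and strictly so if the network was connected. PageRank is not increasing on undirected networks in general \cite{BFV}, so we prove the monotonicity statements that we need.

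\section{Model and Axiomatic Setting}

\begin{definition}[\cite{IB}]
In a \emph{truncated centrality game}, agent $i$ has a centrality $C_i$, a threshold $\theta_i\in[0,\infty]$, and utility
\[
u_i(g)=\min(C_i[g],\theta_i)-c\cdot\deg(i).
\]
An \emph{improving move} either adds a link, benefiting one endpoint and not harming the other, or deletes a link, benefiting some endpoint. A network is an \emph{APSN} if it has no improving move for all sufficiently small $c>0$.
\end{definition}

Agent $i$ is \emph{sated} in $g$ if $C_i[g]\geq\theta_i$, and \emph{hungry} otherwise. It \emph{values} the link $ij$, present or not, if it is hungry in $g-ij$ and $C_i[g+ij]>C_i[g-ij]$.

\begin{lemma}\label{lem:value}
For all sufficiently small $c>0$, adding a link is improving iff both endpoints value it, and deleting a link is improving iff some endpoint does not. Hence $g$ is an APSN iff its links are exactly those valued by both endpoints.
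\end{lemma}
\begin{proof}
Agent $i$ values $ij$ iff the link strictly raises $\min(C_i,\theta_i)$. Take $c$ smaller than each of the finitely many such gains. Then $u_i(g+ij)-u_i(g-ij)$ is positive if $i$ values $ij$, and negative otherwise.
\end{proof}

From now on $c$ is this small. An agent is \emph{plain} if it uses degree centrality with any threshold, or an increasing centrality with threshold $\infty$. In the second case it values all links, just like a degree agent with threshold $\infty$. The agents of the original connection model are plain. All other agents are \emph{exceptional}.

We first dispose of the non-anonymous case. A \emph{linear} centrality is the total weight of the links at a node.

\begin{observation}\label{obs:linear}
Take three agents, indexed modulo $3$, each with threshold $2$. Agent $i$ gives weight $2$ to its link to $i+1$ and weight $1$ to the other links. There is no APSN. Indeed, in the empty network every link is valued. If $\{i,i+1\}$ is the only link, then $i+1$ and $i+2$ connect. An agent with two links drops the lighter one. So Theorem~8(c) of \cite{IB} needs the weights to be common to all agents, as they are in its proof.
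\end{observation}

Our axiom describes a measure that, on nearly complete networks, cares first about the agent's own degree and then prefers that there be few links overall.

\begin{axiom}\label{ax:rival}
A centrality $C$ is \emph{rivalrous} if there is a constant $K_0$ such that the following hold for every node $b$.
\begin{itemize}
\item[(R1)] If $n\geq K_0$ and $g-b$ is connected, then adding a link at $b$ strictly raises $C_b$.
\item[(R2)] Given integers $1\leq t<M$ and $n\geq K_0M^3$, one can compute in time polynomial in $n$ a rational $\theta$ with $O(\log n)$ bits such that, for all networks with $m\leq M$,
\[
C_b[g]\geq\theta\iff h_b\leq t\ \text{ or }\ (h_b=t+1\text{ and }m=M).
\]
\end{itemize}
\end{axiom}

\begin{theorem}\label{thm:rival}
Random walk closeness, random walk betweenness, and PageRank with $\gamma=1-n^{-8}$ are rivalrous. Random walk betweenness is also increasing for $n\geq3$.
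\end{theorem}

\section{APSN Exist with One Exceptional Agent}

\begin{theorem}\label{thm:one}
Suppose that all agents except $x$ are plain. Then, whatever the centrality and threshold of $x$, every sequence of improving moves from the empty network is finite, and so an APSN exists. If $C_x$ is increasing, every such sequence has length $O(n^3)$.
\end{theorem}
\begin{proof}
A degree agent $i$ accepts a link only when $\deg(i)<\theta_i$. Thus $\deg(i)-1<\theta_i$ at all times, and plain agents always value all their present links. Links between plain agents are therefore never deleted, and at most $\binom n2$ moves do not involve $x$.

Every other move is an addition valued by $x$ or a deletion of a link that $x$ does not value. Both strictly raise $u_x$, so every run of consecutive such moves is finite. If $C_x$ is increasing, then $x$ is sated after a deletion and adds no further link in that run. A run then has at most $2(n-1)$ moves.
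\end{proof}

\section{Two Exceptional Agents: Games without APSN}

We start by expressing Katz centrality in terms of the missing links.

\begin{lemma}\label{lem:katz}
Let $0<\eta\leq1$ and $\mu=n+\eta$, and let agent $a$ use Katz centrality with $\alpha=1/(\mu-1)$. Put $y=(\mu I+A_H)^{-1}\one$.
\begin{itemize}
\item[a).] The vector $y$ is positive, and
\[
1+C_a[g]=\frac{\mu(\mu-1)}{\Phi(H)},\qquad\text{where }\ \Phi(H)=\frac{\eta+\sum_vh_vy_v}{y_a}.
\]
\item[b).] If $m\leq M$ and $n\geq4M$, then, with an absolute implied constant,
\[
\Phi(H)=\mu\eta+2m+\eta h_a+O(M^2/n).
\]
\item[c).] Let $F$ be the subgraph of $H$ induced by the $H$-neighbors of $a$, and let $\Gamma(F)=\one^T(\mu I+A_F)^{-1}\one$. If $F$ contains all edges of $H-a$, then
\[
\Phi(H)=\mu(\mu-1)-(n-1-h_a)\Big(1+\frac{\mu-1}{1-\Gamma(F)}\Big).
\]
\end{itemize}
\end{lemma}
\begin{proof}
a). Let $x=((\mu-1)I-A_g)^{-1}\one$. It is positive, and $x_a=\alpha(1+C_a[g])$. Since $A_g=J-I-A_H$, we have $x=(1+\one^Tx)y$. So $y>0$ and $x=y/(1-Y)$, where $Y=\one^Ty$. Summing the equations for $y$ gives $\mu Y+\sum h_vy_v=n$. Therefore $\Phi(H)=\mu(1-Y)/y_a$, and the formula follows.

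b). The entries of $A_H^s\one$ are at most $M^s$, so $\mu y_v=1-h_v/\mu+O(M^2/n^2)$. The claim follows by expanding
\[
\Phi(H)=\big(\mu\eta+2m+O(M^2/n)\big)\big(1+h_a/\mu+O(M^2/n^2)\big).
\]

c). On $F$ we have $y=(1-y_a)(\mu I+A_F)^{-1}\one$. The equation at $a$ is then $\mu y_a+(1-y_a)\Gamma(F)=1$, which gives $1/y_a=1+(\mu-1)/(1-\Gamma(F))$. The entries of $y$ on $F$ sum to $1-\mu y_a$, and the $n-1-h_a$ nodes outside $F\cup\{a\}$ have $y_v=1/\mu$. Hence $\mu(1-Y)=\mu(\mu-1)y_a-(n-1-h_a)$. Now divide by $y_a$.
\end{proof}

For PageRank we need two comparisons, valid for every damping factor.

\begin{lemma}\label{lem:pr}
Let $n\geq5$ and $0<\gamma<1$. Let $p_h$ be the PageRank of $b$ when the edges of $H$ form a star with center $b$ and $h$ leaves.
\begin{itemize}
\item[a).] $p_1>p_2>\dots>p_{n-1}$.
\item[b).] If the edges of $H$ form a three-edge path containing $b$, then $\pi_b>p_2$.
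\end{itemize}
Moreover, PageRank is increasing when $\gamma\leq n^{-2}$.
\end{lemma}

\begin{theorem}\label{thm:two}
Let $n\geq5$ and $0<\gamma<1$. Let agent $a$ use Katz centrality with $\alpha=1/(n-3/4)$, and let agent $b$ use PageRank with damping factor $\gamma$. Let the other agents have threshold $\infty$ and any increasing centralities, for instance degree. Then there are thresholds $\theta_a,\theta_b$ for which the game has \textbf{no APSN}. If $\gamma\leq n^{-2}$, all centralities in the game are increasing.
\end{theorem}
\begin{proof}
Let $Q$ be the set of the other agents. Let $\theta_a$ be the centrality of $a$ when $H$ is a cherry centered at $a$. Let $\theta_b$ be the least PageRank of $b$ when $H$ is a three-edge path containing $b$. By Lemma~\ref{lem:pr}, $\theta_b>p_2$.

We apply Lemma~\ref{lem:katz}(a) with $\eta=1/4$. The vector $y$ can be computed separately on each component of $H$:
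\begin{itemize}
\item[-] on a single edge it is $\frac1{\mu+1}$;
\item[-] on a cherry it is $\frac{\mu-2}{\mu^2-2}$ at the center and $\frac{\mu-1}{\mu^2-2}$ at the ends;
\item[-] on a three-edge path it is $\frac{\mu-1}{\mu^2+\mu-1}$ inside and $\frac{\mu}{\mu^2+\mu-1}$ at the ends.
\end{itemize}
This gives the following values.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|}
\hline
Edges of $H$ & $\Phi(H)$\\
\hline
cherry centered at $a$ & $\Phi_1=\eta(\mu+2+\frac2{\mu-2})+4+\frac2{\mu-2}$\\
three-edge path ending at $a$ & $\Phi_2=\eta(\mu+1-\frac1\mu)+6-\frac4\mu$\\
edge at $a$ and a disjoint cherry & $\Phi_3=\eta(\mu+1)+6-\frac{2\mu-2}{\mu^2-2}$\\
\hline
\end{tabular}
\end{center}
Since $\mu\geq5$, we have $\Phi_3>\Phi_2$ and
\[
\Phi_2-\Phi_1=\Big(2-\frac4\mu-\frac2{\mu-2}\Big)-\frac14\Big(1+\frac1\mu+\frac2{\mu-2}\Big)\geq\frac8{15}-\frac7{15}>0.
\]
So $a$ is hungry if $H$ properly contains the first graph of the table, or contains either of the others. On a cherry, $y$ is larger at the ends than at the center. So $a$ is sated if $H$ is contained in a cherry that has $a$ as a node.

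Suppose $g$ is an APSN. Agents in $Q$ value all links. Hence every edge of $H$ meets $\{a,b\}$, and $a$ is sated if it has an $H$-neighbor in $Q$.

\textbf{Case 1: $h_b\geq2$.} Suppose $av\in H$ for some $v\in Q$. If $ab\in H$, then $H$ properly contains a cherry centered at $a$. Otherwise $av$ and two edges at $b$ form the second or third graph of the table. Either way $a$ is hungry, a contradiction. So $H$ is a star centered at $b$, with at least one leaf in $Q$. By Lemma~\ref{lem:pr}(a), $b$ is hungry and values the link to that leaf, again a contradiction.

\textbf{Case 2: $h_b\leq1$.} If $h_a\geq2$, then $a$ has an $H$-neighbor in $Q$. It is therefore sated, and $H$ is exactly a cherry centered at $a$. Thus $m\leq2$, whatever $h_a$ is.

If $m\leq1$, then $a$ has a link to $Q$ whose deletion leaves $H$ inside a cherry containing $a$. It does not value this link, a contradiction. If $m=2$, then for some distinct $v,w\in Q$ the edge set of $H$ is one of
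\[
\{av,aw\},\qquad\{av,ab\},\qquad\{av,bv\},\qquad\{av,bw\}.
\]
Deleting from $g$ the link $bv$, $bw$, $bw$ or $bv$, respectively, turns $H$ into a three-edge path containing $b$. There $b$ is sated, so it does not value that link. This is the final contradiction.
\end{proof}

\section{Deciding Existence is NP-Complete}

\begin{theorem}\label{thm:np}
Fix a rivalrous centrality $C$. Consider truncated games in which one agent uses $C$, one uses Katz centrality with a parameter $\alpha<1/(n-1)$ given in the input, and \textbf{all others use degree centrality}. Deciding whether such a game has an APSN is NP-hard, even if $\alpha$ and all finite thresholds are rationals with $O(\log n)$ bits. For each measure $C$ in Theorem~\ref{thm:rival}, the problem is NP-complete.
\end{theorem}

The idea is as follows. The Katz agent $a$ tries to keep the number of missing links at a value at which the rivalrous agent $b$ is never at rest. Stability requires that $a$ stop one deletion short of this value. It will do so only if the other agents are arranged in the way that is \emph{worst} for $a$, and only if this arrangement is bad enough. The next lemma makes that condition hard to decide.

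A \emph{realization} of a sequence $(r_i)_{i\in T}$ is a simple graph on $T$ with these degrees. In \textsc{3-Partition} we are given positive integers $x_1,\dots,x_{3k}$ with sum $k\tau$, and ask whether they can be split into triples of sum $\tau$. The problem is NP-complete even if the numbers are in unary and $\tau/4<x_j<\tau/2$ \cite{GJ}.

\begin{lemma}\label{lem:walks}
From such an instance one can compute in polynomial time a sequence $(r_i)_{i\in T}$, with $t=|T|\geq2$, and integers $0\leq W_3\leq t^4$ and $0\leq W_4\leq t^5$, such that:
\begin{itemize}
\item[a).] the sequence has a realization, and $r_b=t-1$ for a designated $b\in T$;
\item[b).] every realization $R$ has $w_3(R)\leq W_3$, and if equality holds then $w_4(R)\geq W_4$;
\item[c).] the instance is solvable iff some realization has $w_3(R)=W_3$ and $w_4(R)=W_4$. We call such a realization \emph{perfect}.
\end{itemize}
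\end{lemma}
\begin{proof}
Multiply all numbers, including $\tau$, by $4$. Then append four copies of the triple $(\tau-2,1,1)$, increasing $k$ by $4$. In a solution each $\tau-2$ must go with two ones, so solvability is unchanged. The largest number $Z=\tau-2$ now occurs four times. Hence each set $I_s=\{j:x_j\geq s\}$, $1\leq s\leq Z$, has at least four elements.

The set $T$ consists of:
\begin{itemize}
\item[-] the node $b$, with degree $t-1$;
\item[-] \emph{items} $j=1,\dots,3k$, with degrees $3k+x_j+1$;
\item[-] $k$ \emph{bins}, each with degree $4$;
\item[-] \emph{columns} $v_1,\dots,v_Z$, where $v_s$ has degree $|I_s|+1$.
\end{itemize}
Every assignment of three items to each bin, using each item once, gives a \emph{standard} realization. In it, $b$ is joined to all nodes, the items form a clique, $v_s$ is joined to $I_s$, and each bin is joined to its items. This proves (a).

Let $U$ be the set of bins and columns, and consider any realization. Node $b$ is adjacent to all others. Item $j$ has at most $3k$ neighbors outside $U$, hence at least $x_j+1$ in $U$. On the other hand,
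\[
\sum_{u\in U}(r_u-1)=3k+\sum_s|I_s|=\sum_j(x_j+1).
\]
So the items form a clique, $U$ is independent, and item $j$ has exactly $x_j+1$ neighbors in $U$.

For $u\in U$, let $x(u)$ be the sum of $x_j$ over the items adjacent to $u$. Then $\sum_{u\in U}x(u)=\sum_jx_j(x_j+1)$ does not depend on the realization. As $w_3=2\sum_{uv\in R}r_ur_v$, there are constants $c_1,c_2$, also independent of the realization, with
\[
w_3=c_1+2\sum_{u\in U}r_u\,x(u)=c_2+2\sum_{s=1}^Z(|I_s|-3)\,x(v_s).
\]
All coefficients $|I_s|-3$ are positive. Among sets of $|I_s|$ items, $I_s$ is the unique one of largest sum. So $w_3$ is maximal exactly when the items adjacent to each $v_s$ are those of $I_s$. Each item then has one bin, so the maximizers are exactly the standard realizations. Let $W_3$ be their common value.

Finally, $w_4=\sum_v(\sum_{uv\in R}r_u)^2$. The inner sum is the same in all standard realizations unless $v$ is a bin, where it equals $r_b+3(3k+1)+x(v)$. The average of $x(v)$ over the bins is $\tau$. So on standard realizations
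\[
w_4=W_4+\sum_{\text{bins }v}(x(v)-\tau)^2,
\]
where $W_4$ is the sum of squares obtained by substituting $\tau$ for $x(v)$ at each bin. This proves (b) and (c). The upper bounds on $W_3,W_4$ follow from $w_s\leq t^{s+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Katz centrality and the measures of Theorem~\ref{thm:rival} can be computed exactly by solving rational linear systems. By Lemma~\ref{lem:value}, the problem is then in NP.

For hardness, take the output of Lemma~\ref{lem:walks} and put
\[
M=2t^2+1,\qquad n=KM^3,\qquad\eta=1/M,\qquad\mu=n+\eta.
\]
Here $K\geq K_0$ is a sufficiently large integer constant. The implied constants in the estimates below do not depend on $K$. Also put
\[
\rho=\tfrac12\sum_{i\in T}r_i,\qquad h^*=M-1-\rho,\qquad\ell=h^*-t.
\]
Since $\rho\leq\binom t2$, we have $\ell\geq1$.

\medskip\noindent\textbf{The game.} The agents are $T\cup\{a\}\cup Q$, where $|Q|=n-t-1$. Let $D=T\setminus\{b\}$.
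\begin{itemize}
\item[-] Agents in $Q$ use degree with threshold $\infty$.
\item[-] Agent $i\in D$ uses degree with threshold $n-2-r_i$. It is sated iff $h_i\leq r_i+1$.
\item[-] Agent $b$ uses $C$, with the threshold given by (R2) for $t$ and $M$.
\item[-] Agent $a$ uses Katz centrality with $\alpha=1/(\mu-1)$ and threshold $\theta_a=\mu(\mu-1)/\phi(\Gamma^*)-1$.
\end{itemize}
The last threshold is defined by
\begin{align*}
\phi(z)&=\mu(\mu-1)-(n-1-h^*)\Big(1+\frac{\mu-1}{1-\ell/\mu-z}\Big),\\
\Gamma^*&=\frac t\mu-\frac{2\rho}{\mu^2}+\frac{\sum_ir_i^2}{\mu^3}-\frac{W_3}{\mu^4}+\frac{W_4+1/2}{\mu^5}.
\end{align*}
The construction takes polynomial time, and its numbers have $O(\log n)$ bits.

\medskip\noindent\textbf{When is $a$ sated?} For a realization $R$, let $H_R$ consist of $R$ together with edges from $a$ to all of $T$ and to $\ell$ agents of $Q$. The choice of these $\ell$ agents affects $H_R$ only up to isomorphism. It has $M-1$ edges, and $a$ has degree $h^*$ in it. By Lemma~\ref{lem:katz}(c), $\Phi(H_R)=\phi(\Gamma(R))$.

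We have $\Gamma(R)=\sum_{s\geq0}(-1)^sw_s(R)/\mu^{s+1}$, where $w_0=t$, $w_1=2\rho$, $w_2=\sum r_i^2$ and $w_s\leq t^{s+1}$. Hence
\[
\mu^5\big(\Gamma(R)-\Gamma^*\big)=\mu\big(W_3-w_3(R)\big)+\big(w_4(R)-W_4\big)-\tfrac12+O(t^6/n).
\]
The error is $O(1/K)$, and $\mu>t^5+1$. By Lemma~\ref{lem:walks}(b), $\Gamma(R)<\Gamma^*$ iff $R$ is perfect. The same identity shows that $|\Gamma(R)-\Gamma^*|=O(M^2/n^4)$ for every $R$.

Both $\Gamma(R)$ and $\Gamma^*$ lie in $[-\frac14,\frac14]$. On this interval $\phi$ is strictly decreasing, with derivative $O(n^2)$. Applying Lemma~\ref{lem:katz}(b) to any one $H_R$, we get
\[
\phi(\Gamma^*)=\mu\eta+2(M-1)+\eta h^*+O(M^2/n)>0.
\]
So $a$ is sated iff $\Phi(H)\leq\phi(\Gamma^*)$. For every $H$ with $m\leq M$, Lemma~\ref{lem:katz}(b) gives
\[
\Phi(H)-\phi(\Gamma^*)=2(m-M+1)+\frac{h_a-h^*}{M}+O\Big(\frac1{KM}\Big).
\]
Here $|h_a-h^*|\leq M$, and the error is below $1/(2M)$ for large $K$. Using monotonicity of Katz centrality for $m>M$, we conclude:
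\begin{itemize}
\item[(A1)] If $m\leq M-2$, then $a$ is sated. If $m\geq M$, then $a$ is hungry.
\item[(A2)] If $m=M-1$ and $h_a<h^*$, then $a$ is sated.
\item[(A3)] If $H=H_R$, then $a$ is hungry iff $R$ is perfect.
\end{itemize}

\noindent\textbf{A perfect realization gives an APSN.} Let $R$ be perfect, and let $H$ be $H_R$ with one edge between $a$ and $Q$ removed. Then $m=M-2$, and $h_i=r_i+1$ for all $i\in T$. In particular $h_b=t$. All agents of $T\cup\{a\}$ are sated, and every edge of $H$ meets this set. So no missing link is valued by both endpoints.

Degree agents value all their present links, since no degree exceeds its threshold. If $b$ loses a link, then $h_b=t+1$ and $m=M-1$, so $b$ becomes hungry. If $a$ loses a link, the complement becomes a copy of $H_R$, so $a$ becomes hungry by (A3). Thus every present link is valued by both endpoints, and $g$ is an APSN.

\medskip\noindent\textbf{An APSN gives a perfect realization.} Let $g$ be any APSN. Every $i\in D$ has $h_i\geq r_i+1$, since otherwise it would drop a link. An edge of $H$ between two degree agents has a sated endpoint, which is some $i\in D$ with $h_i=r_i+1\leq t$. So at most $t(t-1)$ edges of $H$ avoid both $a$ and $b$.

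We use two simple facts about $b$. First, if $h_b>t$ then $b$ has an $H$-neighbor in $Q$, because $|D\cup\{a\}|=t$. Second, if at most $M$ edges of $H$ avoid $b$, then $g-b$ is connected and (R1) applies.

\emph{Step 1: $m\leq M-1$.} Suppose not. Then $a$ is hungry, so it has no $H$-neighbor in $Q$, and $h_a\leq t$. At most $t^2$ edges of $H$ therefore avoid $b$, which forces $h_b\geq M-t^2\geq t+2$. Add links at $b$ until $h_b=t+2$. The resulting network has at most $t^2+t+2\leq M$ missing links, so $b$ is hungry in it by (R2). By (R1), $b$ is hungry in $g$ as well, and values a missing link to $Q$. This contradicts stability.

\emph{Step 2: $h_b=t$ and $m\leq M-2$.} If $h_b>t$, then $b$ is hungry by Step 1 and (R2), and again values a missing link to $Q$. So $h_b\leq t$. After deleting any one of its links, $b$ must be hungry. It then misses $h_b+1\leq t+1$ links, out of a total of $m+1\leq M$. By (R2), this requires $h_b=t$ and $m+1<M$.

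\emph{Step 3: $H$ contains a perfect realization.} As $|Q|>2M$, some $q\in Q$ is isolated in $H$. Agent $a$ values the link $aq$, so it is hungry when the complement is $H'=H+aq$. By Step 2, (A1) and (A2), $H'$ has exactly $M-1$ edges, of which at least $h^*$ are at $a$. Thus $H-a$ has at most $\rho$ edges.

But every $i\in T$, including $b$, has $h_i\geq r_i+1$, and so has degree at least $r_i$ in $H-a$. These lower bounds sum to $2\rho$, so all are tight. It follows that the edges of $H-a$ form a realization $R$ on $T$, and that $a$ is an $H$-neighbor of every node of $T$. Hence $H'=H_R$, and $R$ is perfect by (A3).

By Lemma~\ref{lem:walks}(c), the game has an APSN iff the \textsc{3-Partition} instance is solvable.
\end{proof}

When $C$ is random walk betweenness, all centralities in these games are increasing. So it is NP-complete to decide whether the ``Pareto optimality'' conditions in Theorem~8(b) of \cite{IB} can be met.

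The reduction also bears on the learning model of \cite{IB}. Its oracle receives a pair $(g,i)$ and returns an APSN in which $i$ is more central than in $g$, or reports that there is none.

\begin{corollary}
For the games of Theorem~\ref{thm:np}, answering a single oracle query is NP-hard, even given all the thresholds.
\end{corollary}
\begin{proof}
Take $g$ empty and $i\in Q$. Agent $i$ has positive degree in every APSN, so the oracle returns a network iff an APSN exists.
\end{proof}

\section{Related Literature}

The model and the existence question come from \cite{IB}. For general utilities, Jackson and Watts \cite{JWa} showed that pairwise stable networks need not exist, and introduced the improving paths used in Theorem~\ref{thm:one}. Hellmann \cite{He} proves existence under convexity and strategic complementarity.

NP-completeness of existence is known for other formation games, such as those of Laoutaris et al.\ \cite{LRST} and Kleinberg and Ligett \cite{KL}. Those reductions encode the instance in weights attached to pairs of agents. Ballester \cite{Ba} proves hardness for anonymous hedonic games, where agents rank coalition sizes arbitrarily. We know of no earlier nonexistence or NP-hardness result for the existence question of \cite{IB}.

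Katz centrality without truncation has been studied as an objective by Tatko and Griffin \cite{TG}. More recently, Arieli et al.\ \cite{ACHR} showed that all Nash equilibria of a unilateral game with walk-based centralities are core-periphery networks. The effect of a new undirected edge on Katz centrality and PageRank is analyzed in \cite{BFV,BDFV}.

The closest antecedent of Lemma~\ref{lem:walks} is due to Erd\H{o}s and Mikl\'os \cite{EM}. They reduce \textsc{3-Partition} to realizing prescribed degrees together with prescribed sums of neighbors' degrees. We borrow their idea of representing items and bins by nodes, with item sizes recorded in degrees. We cannot prescribe a neighbor sum at each node, so we force the structure by extremality of global walk counts. The counting that produces a clique and an independent set is the standard one for split graphs \cite{HS}. Formulas for walk generating functions of complements and joins, on which Lemma~\ref{lem:katz} draws, are classical \cite{CDS}. So are the Laplacian methods for random walks used in the Appendix \cite{Lo}.

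\section{Conclusions and Possible Extensions}

The existence theorem for truncated degree centrality tolerates one arbitrary agent. With two agents using standard measures, existence can fail and is NP-complete to decide. Our constructions leave the following cases open.

\noindent\textbf{Homogeneous games:} We rely on two measures that react in opposite ways to links among others. We do not know whether an APSN always exists when all agents use the same truncated decay, harmonic or Katz centrality.

\noindent\textbf{Other parameters:} Both constructions take $\alpha$ close to its upper limit $1/(n-1)$. For PageRank, nonexistence holds for every damping factor, but we prove hardness only for a factor tending to $1$. Is the problem also hard for a fixed damping factor?

\begin{thebibliography}{99}
\bibitem{ACHR} I. Arieli, J. Correia-da-Silva, W. Hann-Caruthers and A. Rubinchik. Strategic centrality and the emergence of core-periphery networks. arXiv:2609.02357, 2026.
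\bibitem{Ba} C. Ballester. NP-completeness in hedonic games. \emph{Games and Economic Behavior} 49, 2004.
\bibitem{BDFV} P. Boldi, D. D'Ascenzo, F. Furia and S. Vigna. Semi-monotonicity for spectral centrality measures. arXiv:2609.24683, 2026.
\bibitem{BFV} P. Boldi, F. Furia and S. Vigna. Monotonicity in undirected networks. arXiv:2207.06218, 2022.
\bibitem{CDS} D. Cvetkovi\'c, M. Doob and H. Sachs. \emph{Spectra of Graphs}. Academic Press, 1980.
\bibitem{EM} P. L. Erd\H{o}s and I. Mikl\'os. Not all simple looking degree sequence problems are easy. arXiv:1606.00730, 2016.
\bibitem{GJ} M. R. Garey and D. S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{HS} P. L. Hammer and B. Simeone. The splittance of a graph. \emph{Combinatorica} 1, 1981.
\bibitem{He} T. Hellmann. Convexity and complementarity in network formation: implications for the structure of pairwise stable networks. IMW Working Paper 423, Bielefeld, 2009.
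\bibitem{IB} G. Istrate and C. Bonchi\c{s}. Being central on the cheap: stability in heterogeneous multiagent centrality games. arXiv:2011.13163, 2020.
\bibitem{JWa} M. O. Jackson and A. Watts. The evolution of social and economic networks. \emph{Journal of Economic Theory} 106, 2002.
\bibitem{JW} M. O. Jackson and A. Wolinsky. A strategic model of social and economic networks. \emph{Journal of Economic Theory} 71, 1996.
\bibitem{KL} J. Kleinberg and K. Ligett. Information-sharing and privacy in social networks. arXiv:1003.0469, 2010.
\bibitem{LRST} N. Laoutaris, R. Rajaraman, R. Sundaram and S.-H. Teng. A bounded-degree network formation game. arXiv:cs/0701071, 2007.
\bibitem{Lo} L. Lov\'asz. Random walks on graphs: a survey. In \emph{Combinatorics, Paul Erd\H{o}s is Eighty}, vol.~2, 1993.
\bibitem{TG} R. Tatko and C. Griffin. Game theoretic formation of a centrality based network. arXiv:1209.4022, 2012.
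\end{thebibliography}

\section*{Appendix: Deferred Proofs}

\subsection*{Proof of Theorem~\ref{thm:rival}}

We take $K_0$ large. In the setting of (R2), both $g$ and $g-b$ are then connected. Write $h=h_b$.

\medskip\noindent\textbf{PageRank.} We compare $\pi_b$ with its well-known limit as $\gamma\to1$, the normalized degree $\sigma=n\deg(b)/(2|E(g)|)$. We claim that
\begin{equation}\label{eq:seeley}
|\pi_b-\sigma|\leq2n^{-5}\qquad\text{whenever $g-b$ is connected.}
\end{equation}
If $b$ is isolated, then $\pi_b=n^{-8}$ and $\sigma=0$. Otherwise $g$ is connected, and $z_i=\pi_i/\deg(i)$ satisfies
\[
\gamma\sum_{j\in N(i)}(z_i-z_j)=(1-\gamma)(1-\pi_i).
\]
Sum this over a set of the form $\{i:z_i\geq s\}$. Only the edges leaving the set contribute on the left, and each contributes positively. So $z$ changes by at most $n(1-\gamma)/\gamma\leq2n^{-7}$ along any edge, and by at most $2n^{-6}$ overall. The degree-weighted average of $z$ is $n/(2|E(g)|)$, and \eqref{eq:seeley} follows.

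Two distinct numbers of the form $nd/(2e)$, with integers $d$ and $1\leq e\leq\binom n2$, differ by at least $2n^{-3}$. Adding a link at $b$ strictly raises $\sigma$, because $\deg(b)<|E(g)|$. With \eqref{eq:seeley}, this gives (R1).

For (R2), write
\[
\sigma(h,m)=\frac{n(n-1-h)}{n(n-1)-2m},\qquad0\leq h,m\leq M.
\]
Lowering $h$ by one multiplies $\sigma$ by more than $1+1/n$. The value increases with $m$, but over the whole range of $m$ by a factor of only $1+O(M/n^2)$. So the values are ordered first by $-h$ and then by $m$. Let $\theta$ be the midpoint of $\sigma(t+1,M-1)$ and $\sigma(t+1,M)$. Every value $\sigma(h,m)$ is at distance at least $n^{-3}$ from $\theta$, so \eqref{eq:seeley} gives (R2).

\medskip\noindent\textbf{Random walk measures: monotonicity.} Let $bj\notin g$, and couple two walks until the second one reaches $b$ or is stopped. The first walks in $g$. The second copies it, except that at each visit to $j$ it jumps to $b$ with probability $1/(\deg_g(j)+1)$. The second is a walk in $g+bj$, and it reaches $b$ no later than the first.

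So no probability $r_{s,k}$ in the betweenness of $b$ decreases. If $j$ has a neighbor $k$ in $g$, then $r_{j,k}$ strictly increases, because the first walk may step to $k$ while the second jumps to $b$. If $j$ is isolated, then $r_{j,k}$ rises from $0$ to $1$ for every third node $k$. Thus random walk betweenness is increasing for $n\geq3$.

For closeness, assume that $g-b$ is connected. If $b$ is isolated, its centrality rises from $0$. Otherwise $g$ is connected, no hitting time of $b$ increases, and the one from $j$ strictly decreases. (This case is also in Theorem~1 of \cite{IB}.) So (R1) holds.

\medskip\noindent\textbf{Random walk measures: (R2).} Let $L$ be the Laplacian of $H$, so that the Laplacian of $g$ is $L_g=nI-J-L$. Since $\|L\|\leq2M$, the matrix $G=(I-L/n)^{-1}=\sum_{s\geq0}(L/n)^s$ satisfies
\[
G_{kk}=1+\frac{h_k}n+\frac{h_k^2+h_k}{n^2}+O\Big(\frac{M^3}{n^3}\Big),\qquad\|G-I\|=O\Big(\frac Mn\Big).
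\]
Also $G\one=\one$. If $\one^Tf=0$, then $\one^TGf=0$ and $L_gGf=nf$. We write $e_k$ for the unit vectors.

\emph{Betweenness.} Fix $k\neq b$ and let $v=G(e_b-e_k)$. This vector has sum zero and is harmonic outside $\{b,k\}$. So $r_{j,k}=(v_j-v_k)/(v_b-v_k)$, and
\[
\sum_{j\neq b,k}r_{j,k}=\frac{-nv_k}{v_b-v_k}-1=\frac n2-1+\frac n2\psi_k,\qquad\psi_k=\frac{G_{kk}-G_{bb}}{G_{kk}+G_{bb}-2G_{bk}}.
\]
If $h_k=0$, then $G_{kk}=1$ and $G_{bk}=0$, so $\psi_k$ equals
\[
\psi=\frac{1-G_{bb}}{1+G_{bb}}=-\frac h{2n}-\frac{h^2+2h}{4n^2}+O\Big(\frac{M^3}{n^3}\Big).
\]
For each of the at most $2M$ other nodes, $\psi_k=\psi+h_k/(2n)+O(M^2/n^2)$. Summing over $k$ and using $\sum_{k\neq b}h_k=2m-h$, we obtain
\begin{equation}\label{eq:rwb}
C_b[g]=\binom{n-1}2-\frac{nh}4-\frac{h^2+2h}8+\frac m2+O(M^3/n).
\end{equation}

\emph{Closeness.} Let $d$ be the degree vector of $g$, and let $V=\one^Td=n(n-1)-2m$. The vector $u$ of hitting times of $b$ satisfies $u_b=0$ and $L_gu=d-Ve_b$. So $u=v-v_b\one$, where $v=G(d-Ve_b)/n$. Hence $S_b=-nv_b=VG_{bb}-(Gd)_b$. As $(Gd)_b=n-1-h+O(M^2/n)$, we obtain
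\begin{equation}\label{eq:rwc}
S_b=(n-1)^2+nh+h^2+h-2m+O(M^3/n).
\end{equation}

\emph{The thresholds.} Evaluate \eqref{eq:rwb} and \eqref{eq:rwc}, without their error terms, at $h=t+1$ and $m=M-\frac12$. Take the first value as $\theta$ for betweenness, and the reciprocal of the second as $\theta$ for closeness.

If $h\neq t+1$, the term proportional to $nh$ decides the comparison with $\theta$, because the other nonconstant terms are $O(M^2)$. If $h=t+1$, the term in $m$ decides it, because that term contributes a difference of at least $1/4$ and the error is $O(1/K_0)$. In both cases the outcome is the one required by (R2). \qed

\subsection*{Proof of Lemma~\ref{lem:pr}}

Suppose $g$ has no isolated node. Put $z_i=\pi_i/\deg(i)$, $\kappa=n-1+\gamma$ and $\lambda=1-\gamma+\gamma\sum_jz_j>0$. The PageRank equations become
\begin{equation}\label{eq:pr}
(\kappa-h_i)z_i+\gamma\sum_{j:\,ij\in H}z_j=\lambda.
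\end{equation}

a). Let $1\leq h\leq n-2$ and $d=n-1-h$. Each of the $d$ neighbors of $b$ in $g$ has $z_i=\lambda/\kappa$. So $p_h=1-\gamma+\gamma X$, where $X=d\lambda/\kappa$. By \eqref{eq:pr}, each leaf of the star has $z_i=(\kappa X-\gamma p_h)/(d(\kappa-1))$. The identity $\sum\pi_i=n$ now reads
\[
1-\gamma+\kappa X+\frac hd\cdot\frac{n-2}{\kappa-1}\Big[(\kappa-\gamma^2)X-\gamma(1-\gamma)\Big]=n.
\]
The bracket is positive, because $z_i>0$ at the leaves. The left side thus increases strictly with $X$ and with $h/d$. So $X$, and with it $p_h$, strictly decreases with $h$. Finally, $p_{n-1}=1-\gamma<p_{n-2}$.

b). Write $z_i=\frac\lambda\kappa(1+(1-\gamma)\xi_i)$ and $\Xi=\sum\xi_i$. Then \eqref{eq:pr} becomes
\begin{equation}\label{eq:xi}
(\kappa-h_i)\xi_i+\gamma\sum_{j:\,ij\in H}\xi_j=h_i.
\end{equation}
The definition of $\lambda$ gives $\kappa/\lambda=n-1-\gamma\Xi$, which is therefore positive. Hence
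\begin{equation}\label{eq:pib}
\pi_b=1-\gamma+\gamma\cdot\frac{\deg(b)+(1-\gamma)\sum_{j\in N(b)}\xi_j}{n-1-\gamma\Xi}.
\end{equation}
Nodes isolated in $H$ have $\xi_i=0$. Solving \eqref{eq:xi}, the values at an end and at an inner node are
\begin{align*}
&\frac{(\kappa-2-2\gamma,\ 2\kappa-2-2\gamma)}{(\kappa-1)(\kappa-2)-2\gamma^2}&&\text{for a cherry,}\\
&\frac{(\kappa-2-\gamma,\ 2\kappa-2-\gamma)}{(\kappa-1)(\kappa-2+\gamma)-\gamma^2}&&\text{for a three-edge path.}
\end{align*}
All are positive, as $\kappa\geq4+\gamma$. Summing \eqref{eq:xi} gives $\sum_i(\kappa-(1-\gamma)h_i)\xi_i=2m$. Therefore, for $n\geq5$,
\[
\Xi_{\rm path}\geq\frac6{n-2+2\gamma}>\frac4{n-3+3\gamma}\geq\Xi_{\rm cherry}.
\]
The numerator in \eqref{eq:pib} equals $n-3$ for the cherry centered at $b$, and is at least $n-3$ for the path. This proves (b).

For the last claim, let $P_{ij}=1/\deg(j)$ if $ij\in g$, and $P_{ij}=0$ otherwise. On every network, $\pi/(1-\gamma)=\sum_{s\geq0}\gamma^sP^s\one$, and the entries of $P^s\one$ lie in $[0,n]$. Adding a link at $i$ raises the $i$th entry of the term $s=1$ by at least $\gamma/(n-1)$. If $\gamma\leq n^{-2}$, the terms with $s\geq2$ contribute in total between $0$ and
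\[
\frac{n\gamma^2}{1-\gamma}\leq\frac{n\gamma}{n^2-1}<\frac{\gamma}{n-1}.
\]
So $\pi_i$ strictly increases. \qed

\end{document}
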